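\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand\vep{\varepsilon}
\newcommand\mbK{\mathbb K}
\newcommand\mbH{\mathbb H}
\newcommand\mbR{\mathbb R}
\newcommand\mcN{\mathcal N}
\newcommand\mcM{\mathcal M}
\newcommand\mcR{\mathcal R}
\newcommand\mcF{\mathcal F}
\newcommand\Hel{\mathsf H}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator\E{E}
\DeclareMathOperator\tr{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}

\begin{document}
\title{Minimax Prediction in Additive Function-on-Function Regression with Sparse and Noisy Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reimherr, Sriperumbudur and Taoufik obtained the prediction rate $n^{-2r/(2r+1)}$ for additive function-on-function regression from $n$ completely observed pairs of curves, where $r$ is an eigenvalue decay exponent. They left sparsely observed curves as an open problem. We extend their theorem to data consisting of $p\ge2$ noisy values of each predictor and as little as one noisy value of each response, with no smoothness assumed of the curves. Under a condition linking the kernel to the measurement error, the rate is $n^{-2r/(2r+1)}+(np)^{-1/2}$. For product kernels we show that this rate is minimax, so that the complete-data rate survives exactly when $p\gtrsim n^{(2r-1)/(2r+1)}$. We also show that the linking condition is necessary, and that no predictor is uniformly consistent when $p=1$. For Gaussian errors and Gaussian or Mat\'ern kernels we find the minimax rates that apply when the condition fails.
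\end{abstract}

\section{Introduction}
Much of the theory of functional data analysis treats each observation as a complete curve. In practice one records finitely many values of a curve, usually with error. When these values are few, or the curves are rough, the curves cannot be reconstructed and that theory does not apply. Nonlinear models suffer most, since a nonlinear function of a noisy value is biased however many such values are averaged.

For complete curves, prediction in reproducing kernel Hilbert spaces (RKHS) is well understood. \citet{cai} found the minimax rate in the linear model with a scalar response. \citet{wang} did the same for the additive model of \citet{muller} and \citet{mclean}. The version with a functional response, additive function-on-function regression, is due to \citet{scheipl}. Its theory was developed by \citet{rst}, henceforth RST. Their main theorem gives the rate $n^{-2r/(2r+1)}$ for complete curves under a fourth moment condition. They name sparse observation as an open problem, because nonlinear methods tend to need at least a consistent estimate of every curve.

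For discretely observed curves, the sharp results we know of concern linear models. Following \citet{yao} and \citet{zhou}, the recent paper of \citet{yan} obtains minimax rates for sparse through dense designs, with scalar or functional responses, by inserting unbiased operator estimates into a ridge estimator. This is the work closest to ours, and we share its use of products of distinct measurements to remove bias. Two other lines of work are related. An additive functional is linear in the occupation measure of the curve, which links our problem to distribution regression. There, \citet{szabo} allow nonlinear functionals of error-free samples, and recover the complete-data rate with a number of points per subject that grows faster than $n$. Measurement error in a scalar covariate has long been treated by deconvolution \citep{stefanski,fantruong}, and fast rates are known to be possible when the regression function is smoother than the error density \citep{butucea}.

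Our aim is to remove the assumption of complete curves from the theorem of RST and to determine what this costs. Theorem \ref{t:upper} bounds the risk of a single estimator for any number $p\ge2$ of predictor values and any number $q\ge1$ of response values per subject. With complete curves it yields the rate of RST, in expectation, under weaker assumptions and without knowledge of $r$. Theorem \ref{t:minimax} shows for product kernels that the cost of sampling is an added term $(np)^{-1/2}$ if and only if a certain integral is finite. Theorem \ref{t:gauss} gives the rates under Gaussian measurement error for both kernels used by RST, including the cases in which that integral diverges. The lower bounds hold against all predictors, additive or not.

Section \ref{s:model} sets out the model and the estimator, Section \ref{s:comp} explains how to compute it, and Section \ref{s:theory} states the results. Proofs are in the appendices.

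\section{Model and Background}\label{s:model}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid pairs of jointly measurable processes on $[0,1]$ with
\[
Y_i(t)=\int_0^1 g(t,s,X_i(s))\,ds+\vep_i(t).
\]
The function $g$ belongs to a separable RKHS $\mbK$ on $[0,1]^2\times\mbR$ with measurable kernel $k$, so that $g(t,s,x)=\langle k_{t,s,x},g\rangle$. As in RST, the integrals $\int k_{t,s,X_i(s)}\,ds$ are taken to exist in $\mbK$. This is automatic if $k$ is bounded.

The data are the times $s_{ij},t_{il}$ and the values
\[
Z_{ij}=X_i(s_{ij})+\eta_{ij}\quad(j\le p),\qquad V_{il}=Y_i(t_{il})+\zeta_{il}\quad(l\le q).
\]
The times are uniform on $[0,1]$. The $\eta_{ij}$ have a common known law, and the $\zeta_{il}$ have a common unknown centered law. All times and measurement errors are independent of one another and of the curves. We write $p=\infty$ if $X_i$ is observed completely and exactly, and $q=\infty$ if $V_i=Y_i$ is. The setting of RST is $p=q=\infty$.

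We regard $V_i$ as an element of $\mbR^q$ with squared norm $q^{-1}\sum_l V_{il}^2$, or of $L^2[0,1]$ if $q=\infty$. Let $A_i$ be the operator from $\mbK$ to this space given by
\[
(A_if)(t)=\int_0^1 f(t,s,X_i(s))\,ds,
\]
where $t$ runs over the times at which $Y_i$ is observed.

For finite $p$ the operator $A_i$ has to be estimated. A \emph{corrected feature map} consists of an orthogonal projection $P$ on $\mbK$ and a measurable map $\Phi:[0,1]^2\times\mbR\to P\mbK$ such that
\begin{equation}\label{e:phi}
\begin{gathered}
\E\Phi(t,s,x+\eta)=Pk_{t,s,x},\qquad \E\|\Phi(t,s,x+\eta)\|^2\le v,\\
\|k_{t,s,x}-Pk_{t,s,x}\|\le b\le1,
\end{gathered}
\end{equation}
for all $t,s$ and all values $x$ that the predictors can take. If $k$ is bounded and $\eta=0$, one takes $P=I$, $\Phi(t,s,x)=k_{t,s,x}$ and $b=0$. Section \ref{s:decon} treats nonzero errors.

Split the $p\ge2$ predictor values of each subject into groups of sizes $p'=\lfloor p/2\rfloor$ and $p-p'$. Put
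\[
(B_i'f)(t)=\frac1{p'}\sum_{j\le p'}\langle\Phi(t,s_{ij},Z_{ij}),f\rangle,
\]
and define $B_i''$ by averaging over the second group. Given a bound $R$ on $\|g\|$, our estimator $\hat g$ is a measurable minimizer of
\begin{equation}\label{e:obj}
\frac1n\sum_{i=1}^n\langle V_i-B_i'f,\;V_i-B_i''f\rangle
\qquad\text{over } f\in P\mbK,\ \|f\|\le R.
\end{equation}
The minimum is attained because the objective is weakly continuous on the ball. The two residuals have conditionally independent sampling errors, so their product avoids the variance term that would bias a squared residual. Minimizing a corrected, possibly nonconvex, quadratic over a ball follows \citet{loh}.

If $p=\infty$ we set $B_i'=B_i''=A_i$, $P=I$ and $b=0$, and read every term divided by $p$ as zero. For $p=q=\infty$, \eqref{e:obj} is the constrained form of the penalized least squares problem of RST.

\section{Computation}\label{s:comp}
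Let $p$ and $q$ be finite. The objective \eqref{e:obj} depends on $f$ only through its inner products with $2nq$ elements of $\mbK$, namely the two group averages of $\Phi(t_{il},s_{ij},Z_{ij})$ for each $i$ and $l$. Projecting $f$ onto their span preserves the objective and does not increase the norm. In orthonormal coordinates for that span we must minimize a quadratic over a Euclidean ball. This is the trust region subproblem, whose global solution can be computed efficiently even if the quadratic is indefinite \citep{more}. The solution satisfies ridge normal equations with a penalty determined by the data. The rates below are already attained with $q=1$, where there are at most $2n$ unknowns.

\subsection{Correcting for Measurement Error}\label{s:decon}
Suppose that $k=k_*(t,s;t',s')\,\kappa(x-x')$, where $k_*\le1$ and
$\kappa(x)=\int e^{i\omega x}\psi(\omega)\,d\omega$ for an even probability density $\psi$. Let $\phi(\omega)=\E e^{i\omega\eta}$. For $0<K\le\infty$ define
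\[
v(K)=\int_{|\omega|\le K}\frac{\psi(\omega)}{|\phi(\omega)|^2}\,d\omega,\qquad
b(K)^2=\int_{|\omega|>K}\psi(\omega)\,d\omega .
\]
The RKHS $\mbH$ of $\kappa$ is isometric to the space of conjugate-symmetric functions in $L^2(\psi)$, with $\kappa_x=\kappa(\cdot-x)$ corresponding to $e^{i\omega x}$. If $v(K)<\infty$, let $\tilde\kappa_z\in\mbH$ correspond to $e^{i\omega z}1_{|\omega|\le K}/\phi(\omega)$. This is the deconvolution kernel idea of \citet{stefanski}. Let $P$ remove the frequencies above $K$ in the variable $x$. By Fubini's theorem,
\[
\Phi(t,s,z)=k_*(t,s;\cdot)\otimes\tilde\kappa_z
\]
satisfies \eqref{e:phi} with $v=v(K)$ and $b=b(K)$.

For example, let $\kappa(x)=e^{-\delta x^2}$ and $\eta\sim N(0,\sigma^2)$, and suppose that $\theta=4\delta\sigma^2<1$. Then $K=\infty$ is allowed, and
\[
\langle\tilde\kappa_z,\tilde\kappa_{z'}\rangle=(1-\theta)^{-1/2}\exp\{-\delta(z-z')^2/(1-\theta)\}.
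\]
The Gram matrix is thus computed from a narrower Gaussian kernel.

\section{Asymptotic Theory}\label{s:theory}
Let $X_{n+1}$ be a new predictor and let $\E^*$ denote expectation given the data. The excess risk is
\begin{equation}\label{e:risk}
\Re_n=\E^*\int_0^1\Big(\int_0^1(\hat g-g)(t,s,X_{n+1}(s))\,ds\Big)^2dt .
\end{equation}
This is the quantity bounded in the appendix of RST; the display in their Section 4 places the square inside the inner integral. We have $\Re_n=\langle C(\hat g-g),\hat g-g\rangle$, where $C=\E A_1^*A_1$. The operator $C$ does not depend on $q$, and it has the same nonzero eigenvalues as the operator $C$ of RST.

\begin{asu}\label{a:main}
There are positive constants $M,R,c_\rho,c_A$ and $r>1/2$ for which the following hold.

(i) For all $t$, $\E[\vep_1(t)\mid X_1]=0$ and $\E[\vep_1(t)^2\mid X_1]\le M$. Also $\E\zeta_{11}^2\le M$.

(ii) $\|g\|\le R$.

(iii) The eigenvalues of $C$ satisfy $\rho_j\le c_\rho j^{-2r}$.

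(iv) $\E[\|A_1\|^2\|A_1f\|^2]\le c_A\E\|A_1f\|^2$ for all $f\in\mbK$.
\end{asu}

Write $aa^*$ for the operator $f\mapsto\langle a,f\rangle a$. Let $W=\E\Phi\Phi^*$, with $\Phi$ evaluated at $(t,s_{11},Z_{11})$ for an independent uniform $t$. For $\lambda>0$ put
\[
C_\lambda=PCP+\lambda I,\qquad \mcN(\lambda)=\tr(PCP\,C_\lambda^{-1}),\qquad \mcM(\lambda)=\tr(WC_\lambda^{-1}).
\]

\begin{theorem}\label{t:upper}
Let Assumption \ref{a:main} hold, with $n\ge1$, $2\le p\le\infty$ and $1\le q\le\infty$. If $p$ is finite, assume \eqref{e:phi}. Then
\begin{equation}\label{e:oracle}
\E\Re_n\lesssim b^2+\inf_{\lambda>0}\Big\{\lambda+\frac{1+v/p}{n}\Big(\mcN(\lambda)+\frac{\mcM(\lambda)}p\Big)\Big\},
\end{equation}
and consequently
\begin{equation}\label{e:rate}
\E\Re_n\lesssim n^{-\frac{2r}{2r+1}}+b^2+\sqrt{\frac v{np}}+\frac v{p\sqrt n}.
\end{equation}
The implied constants depend only on those in Assumption \ref{a:main}.
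\end{theorem}

We first compare the assumptions with those of RST. Parts (i)--(iii) relax their independence of the centered noise and their two-sided eigenvalue condition. Part (iv) is of a type used by \citet{dieuleveut}. It holds for every bounded kernel. For $q=\infty$ it also follows from the condition of RST that
$\E(A_1f)(t)^4\le c\{\E(A_1f)(t)^2\}^2$ for all $f$ and $t$. Indeed, Minkowski's inequality then gives $\E\|A_1f\|^4\le c(\E\|A_1f\|^2)^2$ and $\E\|A_1\|_{\HS}^4\le c(\tr C)^2$, so (iv) holds with $c_A=c\tr C$. Hence \eqref{e:rate} gives the rate of RST whenever their theorem applies. For bounded kernels and $p=\infty$ that rate is also available from general kernel regression theory \citep{caponnetto}. The new content of Theorem \ref{t:upper} is the case of finite $p$.

The bound \eqref{e:oracle} adapts to favorable designs. Take the linear kernel $k_*(s,s')xx'$ with $k_*$ bounded, bounded centered predictors, and centered errors of finite variance. Then $\Phi(t,s,z)=k_{t,s,z}$ satisfies \eqref{e:phi} with $b=0$. Suppose $k_*$ and the covariance of $X$ share their eigenfunctions and have eigenvalues of order $j^{-2r_b}$ and $j^{-2r_c}$. Then $r=r_b+r_c$ and
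$\mcM(\lambda)\lesssim\sum_j j^{-2r_b}/(j^{-2r}+\lambda)\lesssim\lambda^{-(2r_c+1)/(2r)}$. Thus \eqref{e:oracle} gives $n^{-2r/(2r+1)}+(np)^{-2r/(2r+2r_c+1)}$, which is the scalar-response rate of \citet{yan}.

We turn to optimality over the class described by Assumption \ref{a:main}, for a fixed kernel and a fixed error law.

\begin{asu}\label{a:kernel}
(i) The kernel is $k=k_0(t,t')k_0(s,s')\kappa(x-x')$. Here $\kappa$ is as in Section \ref{s:decon}, with $\psi$ positive and continuous.

(ii) The kernel $k_0$ is continuous, $k_0\le1$ and $\iint k_0>0$. Its $l$th eigenvalue on $L^2[0,1]$ is at most $9^{-r}c_\rho l^{-2r}$.

(iii) Either $\eta=0$ or $\eta$ has a density.
\end{asu}

For such a kernel, $C$ is the tensor product of the operator of $k_0$ with another operator. Decay of order $l^{-2r}$ in (ii) is therefore needed for Assumption \ref{a:main}(iii) to hold with $C\neq0$. Once $c_\rho$ is large enough, Assumption \ref{a:kernel} covers the Gaussian kernel of RST for every $r$, and their exponential kernel for every feasible $r$, that is, for $r\le1$.

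Let $\mcR(n,p,q)$ be the minimax expected excess risk. The supremum is over all $g$ and all laws of $(X,\vep,\zeta)$ satisfying Assumption \ref{a:main}, where (iv) is automatic with $c_A=1$. The infimum is over all data-dependent measurable maps $\hat\Psi$ from curves to $L^2[0,1]$, with $\hat\Psi(X_{n+1})(t)$ replacing $\int\hat g(t,s,X_{n+1}(s))\,ds$ in \eqref{e:risk}. Implied constants below do not depend on $n$, $p$ or $q$.

\begin{theorem}\label{t:minimax}
Let Assumption \ref{a:kernel} hold and let $1\le q\le\infty$.

(a) If $\int\psi/|\phi|^2<\infty$, then for $2\le p\le\infty$,
\[
\mcR(n,p,q)\asymp n^{-\frac{2r}{2r+1}}+(np)^{-\frac12}.
\]

(b) If $\int\psi/|\phi|^2=\infty$, then $\sqrt{np}\,\mcR(n,p,q)\to\infty$ as $np\to\infty$ with $p$ finite. In particular, the rate in (a) fails for every fixed finite $p$.

(c) In either case $\mcR(n,1,q)\asymp1$.
\end{theorem}

\begin{theorem}\label{t:gauss}
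Let Assumption \ref{a:kernel} hold with $\eta\sim N(0,\sigma^2)$, $\sigma>0$. Let $2\le p<\infty$, $1\le q\le\infty$ and $\ell=\log(np)$. Then $\mcR(n,p,q)\asymp n^{-2r/(2r+1)}+\gamma_{n,p}$ in each of the following cases.

(a) If $\psi(\omega)\asymp(1+|\omega|)^{-2m}$ with $m>1/2$, then $\gamma_{n,p}=\ell^{-(m-1/2)}$. This covers the Mat\'ern family, and $m=1$ covers the exponential kernel.

(b) If $\kappa(x)=e^{-\delta x^2}$ and $\theta=4\delta\sigma^2$, then
\[
\gamma_{n,p}=
\begin{cases}
(np)^{-1/2}, & \theta<1,\\[2pt]
(np)^{-1/2}\,\ell^{1/4}, & \theta=1\text{ and }p\ge\sqrt{\log n},\\[2pt]
(np)^{-\frac1{1+\theta}}\,\ell^{-\frac{\theta}{2+2\theta}}+(p\sqrt n)^{-\frac1\theta}\,\ell^{-\frac12}, & \theta>1.
\end{cases}
\]
For $\theta<1$ the rate is unchanged if the predictors are known to be constant curves.
\end{theorem}

All these rates for $p\ge2$ are attained by \eqref{e:obj} with the feature map of Section \ref{s:decon}. The lower bounds use noise independent of the predictor, as in RST.

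Under Theorem \ref{t:minimax}(a), the complete-data rate is attainable if and only if $p\gtrsim n^{(2r-1)/(2r+1)}$. Two values of each predictor and one of each response already give the rate $n^{-1/2}$, although no curve can then be estimated consistently. The last statement of Theorem \ref{t:gauss} shows that smoothness of the curves need not remove the term $(np)^{-1/2}$.

For the Gaussian kernel with $\theta>1$, the threshold for $p$ rises to $n^{(2r\theta-1)/(2r+1)}$, up to logarithms. There is also a second transition near $p=n^{(\theta-1)/2}$. Below it the term in $p\sqrt n$ is the larger part of $\gamma_{n,p}$, and our lower bound for that term comes from not knowing the law of $X$.

The proof of Theorem \ref{t:upper} uses only second moments, since the norm constraint removes the need to invert an estimate of $C$. For the lower bounds we build predictors whose sampled values look like independent draws from a subject-specific distribution. We then perturb that distribution at frequencies which the measurement error damps.

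\section{Conclusions and Future Work}
The rate of RST does not require complete curves, or even curves that can be reconstructed. For product kernels we have found how many values per curve it does require, and exactly which measurement errors leave that answer unchanged.

Some cases remain open. When $\int\psi/|\phi|^2=\infty$ and the errors are not Gaussian, we have the bounds of Theorems \ref{t:upper} and \ref{t:minimax}(b) but not the exact rate. At $\theta=1$ with $p<\sqrt{\log n}$, our bounds differ by a factor of order at most $(\log n)^{1/4}$. The estimator uses the radius $R$ and the law of $\eta$, and it would be useful to learn both from the data. Finally, the lower bounds are worst-case over the eigenvalue class. Particular designs can allow faster rates, and smooth curves may do so in Theorem \ref{t:gauss}(a) when $p$ grows.

\appendix
\section{Proof of Theorem \ref{t:upper}}
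\subsection{Excess Risk}
We drop the subject index and write $\E_n$ for the average over subjects. Let $\mcF$ be generated by $X$ and the response times. Put
\[
B=AP,\qquad D'=B'-B,\qquad D''=B''-B,\qquad\tau=3v/p .
\]
Given $\mcF$, the quantities $D'$, $D''$ and $V-Ag$ are independent and centered. Each group contains at least $p/3$ conditionally iid points. Hence, for $D\in\{D',D''\}$, we have $\E D^*D\le3W/p$ and
\begin{equation}\label{e:cond}
\E[\|D\|_{\HS}^2\mid\mcF]\le\tau,\qquad \E[\|V-Ag\|^2\mid\mcF]\le2M .
\end{equation}
Fix $\lambda>0$ and abbreviate $\mcN=\mcN(\lambda)$ and $\mcM=\mcM(\lambda)$. Then
\begin{equation}\label{e:traces}
\E\|BC_\lambda^{-1/2}\|_{\HS}^2=\mcN,\qquad \E\|DC_\lambda^{-1/2}\|_{\HS}^2\le3\mcM/p .
\end{equation}
Let $g_0=Pg$, $\Delta=\hat g-g_0$ and $x=\|C_\lambda^{1/2}\Delta\|$. Then $\Delta\in P\mbK$ and $\|\Delta\|\le2R$. By \eqref{e:phi} and the reproducing property, $\|A(g-g_0)\|\le bR$. Therefore
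\begin{equation}\label{e:split}
\Re_n\le2x^2+2b^2R^2 .
\end{equation}

\subsection{The Basic Inequality}
Define
\begin{align*}
G&=\E_n\big[B^*(B+D'+D'')+(D')^*D''\big]-PCP,\\
S&=\E_n\big[(B')^*(V-B''g_0)+(B'')^*(V-B'g_0)\big].
\end{align*}
The objective \eqref{e:obj} is no larger at $\hat g$ than at $g_0$. Expanding both values gives
\[
\langle PCP\Delta,\Delta\rangle+\langle G\Delta,\Delta\rangle
=\E_n\langle B'\Delta,B''\Delta\rangle\le\langle S,\Delta\rangle .
\]
It follows that $x^2\le4R^2\lambda+x\{2R\|C_\lambda^{-1/2}G\|+\|C_\lambda^{-1/2}S\|\}$, and so
\begin{equation}\label{e:basic}
x^2\le8R^2\lambda+8R^2\|C_\lambda^{-1/2}G\|_{\HS}^2+2\|C_\lambda^{-1/2}S\|^2 .
\end{equation}

\subsection{Controlling Bias}
Conditional independence gives $\E G=0$ and $\E S=2\E[B^*A(g-g_0)]$. For any $f$, the Cauchy--Schwarz inequality yields
$|\langle\E S,f\rangle|\le2bR(\E\|Bf\|^2)^{1/2}\le2bR\|C_\lambda^{1/2}f\|$. Thus
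\[
\|C_\lambda^{-1/2}\E S\|^2\le4b^2R^2 .
\]

\subsection{Controlling Variability}
Write $V-B''g_0=(V-Ag)+A(g-g_0)-D''g_0$. Given $\mcF$, this is independent of $B'$, and by \eqref{e:cond} its second moment is at most $2M+R^2+R^2\tau$. The same holds with the groups exchanged. Since the subjects are independent, \eqref{e:traces} gives
\[
n\E\|C_\lambda^{-1/2}(S-\E S)\|^2\le4(\mcN+3\mcM/p)(2M+R^2+R^2\tau).
\]
Next apply Assumption \ref{a:main}(iv) to $PC_\lambda^{-1/2}f$ and sum over $f$ in an orthonormal basis. This shows that $\E\|C_\lambda^{-1/2}B^*B\|_{\HS}^2\le c_A\mcN$. The other three products in $G$ are bounded by conditioning on $\mcF$ and using \eqref{e:cond} and \eqref{e:traces}. We obtain
\[
n\E\|C_\lambda^{-1/2}G\|_{\HS}^2\le4\{c_A\mcN+2\tau\mcN+3\tau\mcM/p\}.
\]
Substituting the last three displays into \eqref{e:basic} and \eqref{e:split} proves \eqref{e:oracle}.

The eigenvalues of $PCP$ do not exceed those of $C$, so $\mcN(\lambda)\lesssim\lambda^{-1/(2r)}$. Also $\mcM(\lambda)\le v/\lambda$. Choose
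\[
\lambda=n^{-2r/(2r+1)}+\sqrt{\tau(1+\tau)/n}.
\]
Then $\mcN\lesssim n^{1/(2r+1)}\le\sqrt n$. Hence $\mcN/n\lesssim\lambda$ and $\tau\mcN/n\lesssim\tau/\sqrt n\le\lambda$. Finally $(1+\tau)\mcM/(np)\le\tau(1+\tau)/(n\lambda)\le\lambda$. The right side of \eqref{e:oracle} is thus $O(b^2+\lambda)$, which proves \eqref{e:rate}.\qed

\section{Proofs of Theorems \ref{t:minimax} and \ref{t:gauss}}
\subsection{Test Distributions}
Let $w_0(x)=(1-\cos x)/(\pi x^2)$ and $w(x)=\{w_0(x-\pi/2)+w_0(x+\pi/2)\}/2$. Then $w$ is a probability density with Fourier transform $\hat w(z)=(1-|z|)_+\cos(\pi z/2)$. The two numerators in $w$ are $1\mp\sin x$, so $w(x)\gtrsim(1+x^2)^{-1}$. For $h>0$ and $\omega\ge2h$ put
\[
w_h(x)=hw(hx),\qquad d_{h,\omega}(x)=w_h(x)\cos(\omega x).
\]
The Fourier transform of $d_{h,\omega}$ is supported in $\{z:\omega-h\le|z|\le\omega+h\}$. In particular, $d_{h,\omega}$ integrates to zero.

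For a finite signed measure or an integrable function $\mu$, write $\kappa_\mu=\int\kappa_x\,d\mu(x)\in\mbH$, and let $\mu*\eta$ denote its convolution with the law of $\eta$. We have $\langle\kappa_\mu,\kappa_{\mu'}\rangle=\int\hat\mu\,\overline{\hat\mu'}\,\psi$. With $U\sim w_h$ independent of $\eta$, define
\begin{align*}
\beta(h,\omega)&=\|\kappa_{d_{h,\omega}}\|^2=\frac h2\int\hat w(z)^2\psi(\omega+hz)\,dz,\\
\chi(h,\omega)&=\int\frac{(d_{h,\omega}*\eta)^2}{w_h*\eta}=\E\big[\E\{\cos(\omega U)\mid U+\eta\}^2\big].
\end{align*}
Both are at most one. The first measures how much the perturbation can affect the response. The second measures how visible it is in one noisy value. The lemmas used next are stated and proved in Section \ref{s:aux}.

\subsection{Proof of Theorem \ref{t:minimax}}
(a) The upper bound is \eqref{e:rate} with $K=\infty$, so that $b=0$ and $v=v(\infty)$. Lemma \ref{l:dense} gives the lower bound $n^{-2r/(2r+1)}$. Lemma \ref{l:many} with $J=1$, $h=1$, $\omega_1=2$ and $\chi_1=1$ gives the lower bound $(np)^{-1/2}$.

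(b) Fix $\Lambda_0>0$. By monotone convergence there are $K<\infty$ and $\epsilon>0$ with $\int_0^K\psi/(|\phi|^2+\epsilon)>\Lambda_0$. Use all the frequencies $\omega_j=2jh\le K$, $j\ge1$. By Lemma \ref{l:chi}(a), for small $h$ we may take $\chi_j=|\phi(\omega_j)|^2+\epsilon$. Convergence of Riemann sums gives
\[
\sum_j\frac{\beta(h,\omega_j)}{\chi_j}\longrightarrow\frac14\int\hat w^2\int_0^K\frac\psi{|\phi|^2+\epsilon}\qquad(h\to0).
\]
Fix a small $h$ for which the sum exceeds $\Lambda_0\int\hat w^2/4$. As $np\to\infty$, the first entry of the minimum in Lemma \ref{l:many} is eventually the smallest. Hence $\liminf\sqrt{np}\,\mcR\ge c\sqrt{\Lambda_0}$, with $c>0$ independent of $\Lambda_0$. Since $\Lambda_0$ was arbitrary, the limit is infinite. The last sentence of (b) follows because $2r/(2r+1)>1/2$.

(c) The lower bound is in Lemma \ref{l:two}. The zero predictor has risk at most $R^2$.\qed

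\subsection{Proof of Theorem \ref{t:gauss}}
Lemma \ref{l:dense} supplies the lower bound $n^{-2r/(2r+1)}$. It also lets us assume that $np$ is large.

(a) Apply \eqref{e:rate} with $\sigma^2K^2=\ell/4$. Then $b(K)^2\asymp\ell^{-(m-1/2)}$ and $v(K)\le(np)^{1/4}$, so the last two terms of \eqref{e:rate} are $O((np)^{-1/4})$. For the lower bound take $\sigma^2h^2=2\ell$ and $\omega=2h$. Then $\beta(h,\omega)\asymp\ell^{-(m-1/2)}$, and $\chi(h,\omega)\le1/(np)$ by Lemma \ref{l:chi}(b). Lemma \ref{l:two} completes the proof.

(b) For the Gaussian kernel, $\psi(\omega)$ is proportional to $e^{-\omega^2/(4\delta)}$. If $K\ge2$, $h=1/K$ and $2h\le\omega\le K$, then Lemma \ref{l:chi}(b) and the formula for $\beta$ give
\begin{equation}\label{e:bg}
\beta(h,\omega)\asymp K^{-1}e^{-\omega^2/(4\delta)},\qquad\chi(h,\omega)\lesssim e^{-\sigma^2\omega^2}.
\end{equation}

\emph{The case $\theta<1$.} Here $v(\infty)<\infty$, so Theorem \ref{t:minimax}(a) applies. The statement about constant curves follows from Lemma \ref{l:dense}.

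\emph{The case $\theta=1$.} Here $v(K)\asymp K$. With $K^2=4\delta\ell$, the last three terms of \eqref{e:rate} are of order at most
$\ell^{1/4}(np)^{-1/2}+\ell^{1/2}/(p\sqrt n)$. If $p\ge\sqrt{\log n}$, then $\ell^{1/2}\lesssim p$ and the first of these dominates.

For the lower bound take $K^2=\delta\ell$, $h=1/K$ and $\omega_j=2jh$ for $j\le J=\lfloor K^2/2\rfloor$. Choose $\chi_j\asymp e^{-\sigma^2\omega_j^2}$ as in \eqref{e:bg}. Then
\[
\sum_j\beta_j/\chi_j\asymp K,\qquad\Big(\sum_j\beta_j^{-1/2}\Big)^{-2}\gtrsim K^{-5}(np)^{-1/4}.
\]
Lemma \ref{l:many} gives $\mcR\gtrsim\ell^{1/4}(np)^{-1/2}$ for every finite $p$.

\emph{The case $\theta>1$.} Put $\beta_K=K^{-1}e^{-K^2/(4\delta)}$ and $v_K=\beta_Ke^{\sigma^2K^2}$. For $K\ge2$ we have $b(K)^2\asymp\beta_K$ and $v(K)\asymp v_K$. Define $K_1$ and $K_2$ by
\[
K_1e^{(1+\theta)K_1^2/(4\delta)}=np,\qquad e^{\sigma^2K_2^2}=p\sqrt n,
\]
and let $K=\min(K_1,K_2)$. The two left sides are the increasing functions $v_K/\beta_K^2$ and $v_K/\beta_K$, evaluated at $K_1$ and $K_2$. Therefore
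\[
\max\Big\{\sqrt{\frac{v_K}{np}},\ \frac{v_K}{p\sqrt n}\Big\}=\beta_K .
\]
By \eqref{e:rate}, $\mcR\lesssim n^{-2r/(2r+1)}+\beta_K$. Now take $h=1/K$ and $\omega=K$ in \eqref{e:bg}. If $K=K_1$, Lemma \ref{l:many} with $J=1$ gives $\mcR\gtrsim\beta_K$. If $K=K_2$, Lemma \ref{l:two} gives the same bound. Finally $\beta_K=\max(\beta_{K_1},\beta_{K_2})$, where
\[
\beta_{K_1}=(np)^{-\frac1{1+\theta}}K_1^{-\frac\theta{1+\theta}},\qquad
\beta_{K_2}=(p\sqrt n)^{-\frac1\theta}K_2^{-1}.
\]
Since $K_1\asymp K_2\asymp\sqrt\ell$, we get $\beta_K\asymp\gamma_{n,p}$.\qed

\subsection{Auxiliary Lemmas}\label{s:aux}
Assumption \ref{a:kernel} is in force throughout. A \emph{mixture experiment} consists of probability measures $\mu_\xi$ on $\mbR$, indexed by a finite set of labels $\xi$, together with finitely many hypotheses. Each hypothesis specifies a law $Q$ for $\xi$, a function $f\in\mbH$, and a centered law with a density for a variable $e$. Each of $n$ independent subjects has a hidden label $\xi\sim Q$ and yields
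\[
y=F(\xi)+e,\qquad Z_j=U_j+\eta_j\quad(j\le p),\qquad\text{where }F(\xi)=\int f\,d\mu_\xi .
\]
Given $\xi$, the $U_j$ are iid with law $\mu_\xi$. The variables $e$ and $\eta_j$ are independent of everything else. The task is to estimate $F$ under the loss $\|\hat F-F\|^2_{L^2(Q)}$.

\begin{lemma}\label{l:reduce}
There is a $c_0>0$, depending only on $k_0$, $M$ and $R$, with the following property. If $p$ is finite and every hypothesis satisfies
\begin{equation}\label{e:adm}
\|f\|_{\mbH}\le2c_0,\qquad\E e^2\le4c_0^2,\qquad
\tr\big\{(\E\kappa_{\mu_\xi}\kappa_{\mu_\xi}^*)^{1/(2r)}\big\}\le2,
\end{equation}
then $\mcR(n,p,q)$ is at least the minimax risk of the mixture experiment. If all the $\mu_\xi$ are point masses, only constant predictors are needed, and the conclusion also holds for $p=\infty$ with $\xi$ observed.
\end{lemma}

\begin{lemma}\label{l:dense}
For all $p$ and $q$, $\mcR(n,p,q)\gtrsim n^{-2r/(2r+1)}$, even if the predictors are restricted to be constant curves. For Gaussian $\kappa$ and Gaussian errors with $\sigma>0$, the bound $\mcR(n,p,q)\gtrsim(np)^{-1/2}$ also holds under this restriction.
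\end{lemma}

\begin{lemma}\label{l:many}
Let $p$ be finite and $h>0$. Let $\omega_1,\dots,\omega_J$ satisfy $\omega_1\ge2h$ and $\omega_{j+1}\ge\omega_j+2h$. Put $\beta_j=\beta(h,\omega_j)$, and let $\chi_j\ge\chi(h,\omega_j)$ be positive. Then
\[
\mcR(n,p,q)\ge c\min\Big\{\Big(\frac1{np}\sum_j\frac{\beta_j}{\chi_j}\Big)^{1/2},\ \Big(\sum_j\beta_j^{-1/2}\Big)^{-2},\ J^{-2r}\Big\},
\]
where $c>0$ depends only on $c_0$.
\end{lemma}

\begin{lemma}\label{l:two}
Let $p$ be finite and $\omega\ge2h$, and let $\chi_1\ge\chi(h,\omega)$ be positive. With $c>0$ depending only on $c_0$,
\[
\mcR(n,p,q)\ge c\,\beta(h,\omega)\min\Big\{1,\frac1{\chi_1p\sqrt n}\Big\},\qquad
\mcR(n,1,q)\ge c\,\beta(h,\omega).
\]
\end{lemma}

\begin{lemma}\label{l:chi}
(a) For any error law, $\chi(h,\omega)\le|\phi(\omega)|^2+o(1)$ as $h\to0$, uniformly in $\omega$.

(b) If $\eta\sim N(0,\sigma^2)$, then $\chi(h,\omega)\lesssim(1+h^2)(1+h\omega)^2e^{-\sigma^2(\omega-h)^2}$.
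\end{lemma}

We use the following standard facts. For positive operators and $0<a\le1$, $\tr\{(T+T')^a\}\le\tr(T^a)+\tr\{(T')^a\}$ \citep{mccarthy}.

Let $\Hel^2$ be the squared Hellinger distance, the integral of the squared difference of root densities. It is jointly convex, subadditive over products, and at most $\alpha^2/s^2$ between $N(\alpha,s^2)$ and $N(-\alpha,s^2)$. If two laws for one subject have $\Hel^2\le1/n$, their $n$-fold products have Hellinger affinity at least $1/2$. The two error probabilities of any test then sum to at least $1/8$.

This gives Assouad's lemma in the following form \citep[Chapter 2]{tsybakov}. Suppose that $Q$ is fixed and $F=\sum_j\vartheta_jF_j$ for $\vartheta\in\{-1,1\}^J$, with the $F_j$ orthogonal in $L^2(Q)$. If changing any one sign changes the law of a subject by $\Hel^2\le1/n$, then the minimax risk is at least $\sum_j\|F_j\|^2_{L^2(Q)}/16$.

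\subsection*{Proof of Lemma \ref{l:reduce}}
Sampled responses can be simulated from complete ones, so we take $\zeta=0$ and $q=\infty$.

\emph{Construction.} Since $\iint k_0>0$, the RKHS of $k_0$ contains a function $u$ with $\int u=1$, and $u$ is bounded. Given a hypothesis, set
\[
g(t,s,x)=u(t)u(s)f(x),\qquad\vep(t)=u(t)e .
\]
For small $c_0$, \eqref{e:adm} implies Assumption \ref{a:main}(i) and (ii).

Let $x\mapsto[x]_N$ be rounding maps with finite ranges such that $[x]_N\to x$ as $N\to\infty$. Divide $[0,1]$ into $L$ equal intervals $I_1,\dots,I_L$. For each subject draw $\xi\sim Q$, then draw $U_1,\dots,U_L$ iid from $\mu_\xi$, and put $X=[U_j]_N$ on $I_j$. We keep $n$ and $p$ fixed, and let $N\to\infty$ with $L=L(N)$ growing sufficiently fast.

\emph{Eigenvalues.} Let $T_0=\int k_{0,t}k_{0,t}^*\,dt$, which has the same nonzero eigenvalues as $k_0$. Put $\nu_j=\int_{I_j}k_{0,s}\,ds$ and $\nu=\sum_j\nu_j$, so that $\|\nu\|\le1$. Let $\mu_\xi^N$ be the image of $\mu_\xi$ under rounding. Splitting the second moment of $\sum_j\nu_j\otimes\kappa_{[U_j]_N}$ into its conditional mean and covariance given $\xi$, we find $C=T_0\otimes C_0$ with
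\[
C_0=(\nu\nu^*)\otimes\E\big[\kappa_{\mu_\xi^N}\kappa_{\mu_\xi^N}^*\big]+\Big(\sum_j\nu_j\nu_j^*\Big)\otimes\Sigma_N .
\]
Here $\Sigma_N$ is the expected conditional covariance of $\kappa_{[U_1]_N}$. It has finite rank and does not depend on $L$.

The first summand has rank at most the number of labels, and $\kappa_{\mu_\xi^N}\to\kappa_{\mu_\xi}$. By \eqref{e:adm}, the trace of its $1/(2r)$ power is at most $2+o(1)$. The operator $\sum_j\nu_j\nu_j^*$ has rank at most $L$, and is bounded by $T_0/L$ by the Cauchy--Schwarz inequality. For fixed $N$, the corresponding trace for the second summand is therefore $O(L^{-1/(2r)}\log L)$. Thus $\tr(C_0^{1/(2r)})\le3$ eventually. By Assumption \ref{a:kernel}(ii), the number of eigenvalues of $C$ that are at least $\lambda$ is at most
\[
(9^{-r}c_\rho/\lambda)^{1/(2r)}\tr(C_0^{1/(2r)})\le(c_\rho/\lambda)^{1/(2r)} .
\]
This is Assumption \ref{a:main}(iii).

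\emph{The data.} With probability at least $1-np^2/L$, the $p$ times of each subject fall in distinct intervals. Given such times and $\xi$, the sampled $U_j$ are iid from $\mu_\xi$. The response curve is $u(t)$ times
\[
\sum_j\Big(\int_{I_j}u\Big)f([U_j]_N)+e .
\]
Given $\xi$, the sum has mean $F_N(\xi)=\int f\,d\mu_\xi^N$, which tends to $F(\xi)$, and variance $O(1/L)$.

Now condition on all labels, times and $U_j$. Translation is continuous in $L^1$ and $e$ has a density. So replacing the sum by $F(\xi)$ changes the law of the data by $o(1)$ in total variation. If $\eta$ has a density, the same argument lets us replace $[U_j]_N+\eta$ by $U_j+\eta$. If $\eta=0$, the rounded values are functions of the unrounded ones. In both cases the data can be simulated from the mixture experiment, by a rule not depending on the hypothesis, up to $o(1)$ in total variation.

\emph{The loss.} The law of $X$ given $\xi$ is the same under every hypothesis. For a predictor $\hat\Psi$ we may therefore define an estimator $\hat F(\xi)$ as the mean of $\int\hat\Psi(X_{n+1})(t)\,dt$ given the data and the new label $\xi$. Set it to zero if that mean does not exist, and clip it to $[-2c_0,2c_0]$. Since $|F_N|\le2c_0$, Jensen's inequality shows that the excess risk is at least $\|\hat F-F_N\|^2_{L^2(Q)}$. This loss is bounded and $F_N\to F$, so letting $N\to\infty$ proves the claim.

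If the $\mu_\xi$ are point masses, let $X$ be constant and equal to the atom of $\mu_\xi$. The second summand of $C_0$ vanishes, and no approximation is needed for any $p\le\infty$.\qed

\subsection*{Proof of Lemma \ref{l:dense}}
Let $J=\lceil n^{1/(2r+1)}\rceil$. As $\kappa$ vanishes at infinity, there are points $x_0,\dots,x_J$ whose Gram matrix under $\kappa$ is at least $I/2$. Let $\mu_j$ be the point mass at $x_j$. Give probability $J^{-2r}$ to each label $j\ge1$ and the remaining probability to the label $0$. Let $f_\vartheta$ be the minimum norm interpolant of $f_\vartheta(x_0)=0$ and $f_\vartheta(x_j)=c_0\vartheta_jJ^{-1/2}$, and let $e\sim N(0,4c_0^2)$.

Then $\|f_\vartheta\|^2\le2c_0^2$, and the trace in \eqref{e:adm} is at most $1+J(J^{-2r})^{1/(2r)}=2$. Even with $\xi$ observed, changing one sign gives $\Hel^2\le J^{-2r-1}\le1/n$. Assouad's lemma and Lemma \ref{l:reduce} yield $\mcR\ge c_0^2J^{-2r}/16$.

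For the second claim we use an inequality that is needed again below. For any probability measures $N_\pm$ and $P_\pm$,
\begin{equation}\label{e:mix}
\begin{split}
&\Hel^2\Big(\frac{N_+\otimes P_++N_-\otimes P_-}2,\ \frac{N_-\otimes P_++N_+\otimes P_-}2\Big)\\
&\qquad\le2\,\Hel^2(N_+,N_-)\,\Hel^2(P_+,P_-).
\end{split}
\end{equation}
Indeed, the two mixtures have difference $(N_+-N_-)\otimes(P_+-P_-)/2$ and sum $(N_++N_-)\otimes(P_++P_-)/2$. Now apply to the densities the inequalities
\[
(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2 .
\]

Let $\xi$ be a random sign and let $\mu_\xi$ be the point mass at $\xi a$, where $0<a\le1$. Take $f_\vartheta=\vartheta c_0(\kappa_1-\kappa_{-1})$ for $\vartheta=\pm1$, and $e$ as before. Then \eqref{e:adm} holds, and $F(\xi)=\vartheta\xi\alpha$ with $\alpha\asymp a$. By \eqref{e:mix}, the two hypotheses have $\Hel^2\lesssim pa^4$. Taking $a$ to be a small multiple of $(np)^{-1/4}$ gives $\mcR\gtrsim(np)^{-1/2}$.\qed

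\subsection*{Proof of Lemma \ref{l:many}}
Let $\lambda$ be one quarter of the minimum in the statement. Put $\Lambda=\sum_j\beta_j/\chi_j$, $d_j=d_{h,\omega_j}$ and $a_j=(\lambda/\beta_j)^{1/2}$, so that $\sum_ja_j\le1/2$. Let $\xi$ be uniform on $\{-1,1\}^J$, let $e\sim N(0,4c_0^2)$, and set
\[
\mu_\xi=w_h+\sum_j\xi_ja_jd_j,\qquad
f_\vartheta=c_0\sum_j\vartheta_j(\Lambda\chi_j)^{-1/2}\kappa_{d_j}.
\]
Each $\mu_\xi$ is a probability density and is at least $w_h/2$. The Fourier supports of $w_h,d_1,\dots,d_J$ meet only at endpoints, so $\kappa_{w_h},\kappa_{d_1},\dots,\kappa_{d_J}$ are orthogonal. It follows that $\|f_\vartheta\|=c_0$. It also follows that the nonzero eigenvalues of $\E\kappa_{\mu_\xi}\kappa_{\mu_\xi}^*$ are $\|\kappa_{w_h}\|^2\le1$ and $J$ copies of $\lambda\le J^{-2r}$. So \eqref{e:adm} holds. Moreover,
\[
F(\xi)=\sum_j\vartheta_j\alpha_j\xi_j,\qquad
\alpha_j^2=\frac{c_0^2\lambda\beta_j}{\Lambda\chi_j},\qquad\sum_j\alpha_j^2=c_0^2\lambda .
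\]

Consider changing $\vartheta_j$, and condition on all coordinates of $\xi$ except $\xi_j$. The two densities of $Z_1$ for $\xi_j=\pm1$ differ by $2a_jd_j*\eta$, and both are at least $(w_h*\eta)/2$. Their squared Hellinger distance is thus at most $2a_j^2\chi_j$. For all $p$ values together it is at most $2pa_j^2\chi_j$. The two laws of $y$ are normal with means $2\alpha_j$ apart, and changing $\vartheta_j$ exchanges them. By \eqref{e:mix} and joint convexity, the law of a subject changes by
\[
\Hel^2\le2\cdot\frac{\alpha_j^2}{4c_0^2}\cdot2pa_j^2\chi_j=\frac{p\lambda^2}\Lambda\le\frac1n .
\]
Assouad's lemma and Lemma \ref{l:reduce} give $\mcR\ge c_0^2\lambda/16$.\qed

\subsection*{Proof of Lemma \ref{l:two}}
We move part of the signal into the noise, in the spirit of classical nonidentifiability arguments for errors in variables \citep{reiersol}. Write $d=d_{h,\omega}$ and $\beta=\beta(h,\omega)$. For $0<a\le1$ put
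\[
\mu_\xi=w_h+\xi ad\quad(\xi=-1,0,1),\qquad f_0=c_0\kappa_d/\sqrt\beta,\qquad\alpha=c_0a\sqrt\beta .
\]
Let $\xi_1,\xi_2$ be random signs and let $e_1\sim N(0,c_0^2)$, all independent. The two hypotheses are
\begin{align*}
H_0:&\quad\xi=\xi_1, & f&=f_0, & e&=\alpha\xi_2+e_1,\\
H_1:&\quad\xi=(\xi_1+\xi_2)/2, & f&=2f_0, & e&=e_1 .
\end{align*}
Under each, $e$ is independent of $\xi$. The operator in \eqref{e:adm} has rank at most two and norm at most one, and $\alpha\le c_0$, so \eqref{e:adm} holds.

Under both hypotheses $y=\alpha(\xi_1+\xi_2)+e_1$. Condition on $\xi_1+\xi_2$. Then $y$ is independent of the $Z_j$ and has the same law under $H_0$ and $H_1$. If the sum is $\pm2$, the laws of the $Z_j$ also agree. If the sum is $0$, write $P_\xi=\mu_\xi*\eta$. The two laws are then $(P_1^{\otimes p}+P_{-1}^{\otimes p})/2$ and $P_0^{\otimes p}$. With $z=a^2\chi(h,\omega)$, their chi-square divergence is
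\[
\tfrac12\{(1+z)^p+(1-z)^p\}-1\le\cosh(pz)-1,
\]
and this divergence bounds $\Hel^2$. For $a^2=\min\{1,(\chi_1p\sqrt n)^{-1}\}$ it is at most $1/n$. For $p=1$ it is zero, even with $a=1$.

The label $1$ has probability at least $1/4$ under both hypotheses, while $F(1)$ equals $\alpha$ under $H_0$ and $2\alpha$ under $H_1$. The testing bound shows that the minimax risk is at least an absolute constant times $\alpha^2=c_0^2a^2\beta$. Lemma \ref{l:reduce} gives both claims.\qed

\subsection*{Proof of Lemma \ref{l:chi}}
(a) Let $Z=U+\eta$ and $T=\E(e^{i\omega\eta}\mid Z)$. Since $e^{i\omega U}=e^{i\omega Z}e^{-i\omega\eta}$ and $\E T=\phi(\omega)$,
\[
\chi(h,\omega)\le\E|T|^2\le|\phi(\omega)|^2+2\E|T-\phi(\omega)| .
\]
As $e^{i\omega\eta}-\phi(\omega)$ is centered and bounded by two,
\begin{align*}
\E|T-\phi(\omega)|&=\int\Big|\E\big[\{e^{i\omega\eta}-\phi(\omega)\}\{w_h(z-\eta)-w_h(z)\}\big]\Big|\,dz\\
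&\le2\E\|w(\cdot-h\eta)-w\|_{L^1}.
\end{align*}
The last expression does not depend on $\omega$, and it tends to zero by dominated convergence.

(b) We use the weighted Plancherel argument of \citet{fan}. From $w(x)\gtrsim(1+x^2)^{-1}$ and $1+h^2(x-y)^2\le2(1+h^2x^2)(1+h^2y^2)$ we get
\[
(w_h*\eta)(x)\gtrsim\frac h{(1+h^2)(1+h^2x^2)} .
\]
Let $\Theta=\hat d_{h,\omega}\,\phi$, which is Lipschitz and compactly supported. Plancherel's theorem gives
\[
\chi(h,\omega)\lesssim\frac{1+h^2}h\int\big(|\Theta|^2+h^2|\Theta'|^2\big).
\]
The support of $\Theta$ has measure $4h$. Almost everywhere on it,
$|\Theta|+h|\Theta'|\lesssim(1+h\omega)e^{-\sigma^2(\omega-h)^2/2}$. The bound follows.\qed

\end{document}
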